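\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\Large\bf A short convergence proof for an inexact golden ratio
primal-dual algorithm with linesearch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
In this paper, we give a short, self-contained proof of the global convergence
and the $O(1/N)$ ergodic rate of IP-GRPDAL, the inexact golden ratio primal-dual
algorithm with linesearch of Fang, Liu, Qiu and Chen. By completing one square,
we obtain a descent inequality in which the coefficient of the residual does not
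depend on the stepsizes. Convergence then requires only that the stepsizes do
not tend to zero. The control of stepsize ratios and the counting of large
steps, on which the earlier proofs rest, are no longer needed. Under weaker
hypotheses than those of the original proof, we show that the whole sequence
converges. Two examples show that the remaining conditions on the errors and the
stepsizes cannot be dropped.

\medskip
\noindent{\bf Keywords} Saddle point problem $\cdot$ Golden ratio primal-dual
algorithm $\cdot$ Inexact proximal step $\cdot$ Linesearch

\section{Introduction}

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$ carry the usual inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We are given a linear map
$A:X\to Y$ with adjoint $A^*$, and proper lower semicontinuous convex functions
$f$ on $X$ and $g$ on $Y$ with conjugates $f^*$ and $g^*$. The primal and dual
problems
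\[
 \min_{x\in X}\ f(x)+g^*(Ax),\qquad \max_{y\in Y}\ -f^*(-A^*y)-g(y)
\]
are linked by the saddle point problem
\begin{equation}\label{P}
 \min_{x\in X}\max_{y\in Y}\ L(x,y):=f(x)+\langle Ax,y\rangle-g(y).
\end{equation}
Throughout, we assume that \eqref{P} has a solution, that is, a pair
$(\bar x,\bar y)\in\dom f\times\dom g$ with
$L(\bar x,y)\le L(\bar x,\bar y)\le L(x,\bar y)$ for all $x$ and $y$.

The primal-dual algorithm of Chambolle and Pock \cite{CP} solves \eqref{P} by
alternating proximal steps with an extrapolation, and Malitsky and Pock
\cite{MP} equipped it with a linesearch. Chang and Yang \cite{CY} replaced the
extrapolation by the convex combination of Malitsky \cite{M}. This gives the
golden ratio primal-dual algorithm (GRPDA)
\[
 \begin{cases}
 z^{k+1}=\frac{\phi-1}{\phi}x^k+\frac1\phi z^k,\\
 x^{k+1}=\Prox_{\tau f}(z^{k+1}-\tau A^*y^k),\\
 y^{k+1}=\Prox_{\sigma g}(y^k+\sigma Ax^{k+1}),
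 \end{cases}
\]
which converges when $1<\phi\le\frac{1+\sqrt5}{2}$ and
$\tau\sigma\|A\|^2<\phi$. Its parameter range was widened in \cite{CY2}. Chang,
Yang and Zhang \cite{CYZ} added a linesearch, and other stepsize rules were
studied in \cite{CYZ2,STV}.

Proximal steps often have to be computed approximately; see \cite{JCWH,RC} for
primal-dual methods that allow this. Fang, Liu, Qiu and Chen \cite{FLQC}
combined such steps, taken in matrix norms, with the linesearch of \cite{CYZ}.
Their method, IP-GRPDAL, is Algorithm 1 below. Their main result
\cite[Theorems 3.4 and 3.5]{FLQC} says that the iterates are bounded, that all
their limit points solve \eqref{P}, and that the ergodic primal-dual gap is
$O(1/N)$. This result is our subject. We do not treat the two further algorithms
that \cite{FLQC} gives for strongly convex problems.

The proof in \cite{FLQC} follows that in \cite{CYZ}, and the hard part of both
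concerns the stepsizes $\tau_k$. In their descent inequalities, the primal
residuals are multiplied by the ratio $\tau_k/\tau_{k-1}$, which backtracking
can make small. For this reason, \cite[Lemma 3.1]{CYZ} constructs a subsequence
on which the stepsizes and their ratios are both bounded below. For the rate, it
also shows that a fixed fraction of the steps exceed a threshold. That lemma is
proved in a separate technical appendix. In \cite{FLQC}, the counting statement
is taken over from \cite{CYZ}, and the ratios are taken to exceed one, which the
linesearch does not ensure. The methods of \cite{CYZ2} and
\cite[Algorithm 2]{STV} avoid the difficulty by using capped and nonincreasing
stepsizes, respectively.

We leave the algorithm unchanged and simplify its analysis in three ways.

\begin{itemize}
\item We remove the stepsize ratio from the descent inequality (Lemma
\ref{key}). The ratio is absorbed into a single scalar, which is eliminated by
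completing a square. Convergence then needs only $\limsup_k\tau_k>0$, and this
follows from a one-line induction.

\item The same inequality holds at every comparison point. It therefore gives
boundedness, the optimality of a limit point, convergence of the whole sequence
and the rate, with no second use of the subproblems.

\item We bound $\tau_1+\dots+\tau_N$ from below without counting steps (Lemma
\ref{steps}). For bounded stepsizes, which is the setting of \cite{FLQC}, the
induction just mentioned suffices. For the uncapped rule of \cite{CYZ}, a
telescoping product replaces the appendix of that paper.
\end{itemize}

Several ingredients are not ours. The energy function and the choice of three
proximal inequalities come from \cite{M,CY,CYZ}. Sharper estimates of the
quadratic terms were used in \cite{CY2,CYZ2,STV2} to enlarge the range of
$\phi$. The closest to our estimate are \cite[Lemma 3.2]{CYZ2}, where the
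residual still carries a stepsize ratio, and \cite[Lemma 2.2]{STV2}, which uses
our primal residual for variational inequalities, with a three-term energy. The
induction on the stepsizes is the one used for capped steps in
\cite[Lemma 3.3]{CYZ2}. Linear growth of a sum of uncapped steps was also
proved, for another rule, in \cite{ABM}. The passage from a descent inequality
to convergence is the standard quasi-Fej\'er argument \cite{Co,HY}. No result of
these papers is assumed below.

Section \ref{sec:pre} fixes the notation and records one identity. Section
\ref{sec:alg} states the algorithm and contains the proofs. Section
\ref{sec:ex} gives two examples concerning the hypotheses, and Section
\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Given a saddle point $(\bar x,\bar y)$, the primal-dual gap is
\[
 G(x,y):=L(x,\bar y)-L(\bar x,y).
\]
It is convex and nonnegative on $X\times Y$. For a symmetric positive definite
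matrix $D$, we write $\langle u,v\rangle_D=\langle Du,v\rangle$ and
$\|u\|_D^2=\langle u,u\rangle_D$. If $\lambda$ is the least eigenvalue of $D$,
then $\|u\|\le\|u\|_D/\sqrt\lambda$.

The subproblems are solved in the following sense \cite{RC,FLQC}.

\begin{definition}
Let $h$ be proper and convex, $\tau>0$ and $\varepsilon\ge0$. We write
\[
 q\approx_2^\varepsilon\argmin_x\Big\{h(x)+\frac1{2\tau}\|x-p\|_D^2\Big\},
\]
and call $q$ a type-2 approximation, if $D(p-q)/\tau$ belongs to the
$\varepsilon$-subdifferential $\partial_\varepsilon h(q)$. Explicitly,
$q\in\dom h$ and
\begin{equation}\label{prox}
 \tau\big(h(q)-h(x)\big)\le\langle q-p,x-q\rangle_D+\tau\varepsilon
 \qquad\text{for all }x\in\dom h.
\end{equation}
\end{definition}

One identity serves for both the primal and the dual step.

\begin{lemma}\label{id}
If $s>0$ and $p^+=p+s(q-p)$, then for every $x$,
\[
 2\langle q-p,x-q\rangle_D
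 =\frac1s\big(\|p-x\|_D^2-\|p^+-x\|_D^2\big)-(2-s)\|q-p\|_D^2 .
\]
\end{lemma}

\begin{proof}
We have
$\|p^+-x\|_D^2-\|p-x\|_D^2=2s\langle q-p,p-x\rangle_D+s^2\|q-p\|_D^2$.
Substitute $p-x=(q-x)-(q-p)$ in the inner product and divide by $s$.
\end{proof}

\section{Algorithm and convergence properties}\label{sec:alg}

We first recall the method and the hypotheses of \cite{FLQC}. We then prove two
lemmas and deduce the convergence and the rates from them.

\bigskip
\hrule\smallskip
\noindent{\bf Algorithm 1} (IP-GRPDAL \cite{FLQC})
\smallskip\hrule
\begin{enumerate}
\item Take $x^0=z^0\in X$, $y^0\in Y$, $\phi\in(1,\frac{1+\sqrt5}2)$,
$\eta,\mu\in(0,1)$ and $\tau_0,\beta>0$. Take tolerances
$\delta_k,\varepsilon_k\ge0$ and symmetric positive definite matrices
$S,R\in\mathbb R^{n\times n}$ and $T\in\mathbb R^{m\times m}$. Put
$\psi=(1+\phi)/\phi^2\in(1,2)$ and $k=0$.

\item Compute
\begin{align}
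 z^{k+1}&=\frac{\phi-1}{\phi}x^k+\frac1\phi z^k,\label{z}\\
 x^{k+1}&\approx_2^{\delta_{k+1}}\argmin_x\Big\{f(x)+\langle Ax,y^k\rangle
 +\frac1{2\tau_k}\|x-z^{k+1}\|_S^2\Big\}.\label{x}
\end{align}

\item Pick any first trial value $\tau_{k+1}\in[\tau_k,\psi\tau_k]$. Compute
\begin{equation}\label{y}
 y^{k+1}\approx_2^{\varepsilon_{k+1}}\argmin_y\Big\{g(y)
 -\langle Ax^{k+1},y\rangle+\frac1{2\beta\tau_{k+1}}\|y-y^k\|_T^2\Big\}.
\end{equation}
Accept $\tau_{k+1}$ and $y^{k+1}$ if
\begin{equation}\label{test}
 \sqrt{\beta\tau_{k+1}}\,\|A^*(y^{k+1}-y^k)\|_R
 \le\eta\sqrt{\phi/\tau_k}\,\|y^{k+1}-y^k\|_T .
\end{equation}
If not, replace $\tau_{k+1}$ by $\mu\tau_{k+1}$ and repeat
\eqref{y}--\eqref{test}.

\item Increase $k$ by one and go to step 2.
\end{enumerate}
\hrule
\bigskip

In \cite{FLQC}, the test \eqref{test} is written with $R=T$, which presupposes
$m=n$. A separate matrix $R$ includes that case and makes sense in all
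dimensions. Let $\lambda_1$ and $\lambda_2$ be the least eigenvalues of $S$ and
$R$. We assume from now on that
\begin{equation}\label{kappa}
 \kappa:=\eta/\sqrt{\lambda_1\lambda_2}<1 .
\end{equation}
For $k,N\ge1$, we put
\[
 e_k:=\tau_k(\delta_k+\delta_{k+1}+\varepsilon_k),\qquad
 S^N:=\sum_{k=1}^N\tau_k .
\]

The analysis in \cite{FLQC} uses three conditions: $\lambda_1,\lambda_2>\eta$;
the tolerances are summable; and $\{\tau_k\}$ is bounded. All three are invoked
in the proof of Theorem 3.4 there, although its statement does not list them.
They imply \eqref{kappa} and the hypotheses of Theorems \ref{conv} and
\ref{rate} below. Section \ref{sec:ex} shows that Theorems 3.4 and 3.5 of
\cite{FLQC} both become false if the third condition is simply omitted.

\begin{lemma}\label{steps}
Choose $\ell>0$ such that $\|A^*v\|_R\le\ell\|v\|_T$ for all $v\in Y$, and let
$c:=\min\{\tau_0^2,\ \mu\eta^2\phi/(\beta\ell^2)\}$.
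\begin{enumerate}
\item[(i)] Each linesearch stops. Either its first trial is accepted, or
$\tau_k\tau_{k+1}\ge c$.
\item[(ii)] If $\tau_k\le\bar\tau$ for all $k$, then $\tau_k\ge c/\bar\tau$ for
all $k$. Hence $\limsup_k\tau_k>0$, whether or not $\{\tau_k\}$ is bounded.
\item[(iii)] If the first trial is always at least $\rho\tau_k$ for a fixed
$\rho>1$, then there is $\underline c>0$ such that $S^N\ge\underline cN$ for all
$N\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A trial value $\tau$ passes \eqref{test} whenever
$\tau\tau_k\le\eta^2\phi/(\beta\ell^2)$, so the loop is finite. If the first
trial is rejected, then $\tau_{k+1}/\mu$ failed the test, and so
$\tau_k\tau_{k+1}\ge c$.

(ii) We have $\tau_0\ge c/\tau_0\ge c/\bar\tau$, and
$\tau_{k+1}\ge\min\{\tau_k,c/\bar\tau\}$ by (i). The bound follows by induction.

(iii) Put $C=\sqrt{\rho/c}$, so that $C\ge1/\tau_0$. By (i),
\[
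 \frac{\rho\tau_k}{\tau_{k+1}}\le\max\{1,(C\tau_k)^2\}\le\exp(C\tau_k).
\]
Multiply these inequalities for $0\le k<N$, together with
$\tau_N/\tau_0\le\exp(C\tau_N)$. The result is $N\ln\rho\le C(\tau_0+S^N)$.
Since $\tau_0\tau_1\ge c$ in both cases of (i), we have
$\tau_0\le(\tau_0^2/c)S^N$. Thus we may take
$\underline c=\ln\rho/\big(C(1+\tau_0^2/c)\big)$.
\end{proof}

Part (iii) is not needed under the conditions of \cite{FLQC}. It serves to cover
the rule of \cite{CYZ} as well, where $\rho=\psi$ and the steps may be
unbounded.

We measure distances on $X\times Y$ by
\[
 \|(x,y)\|_H^2:=\frac{\phi}{\phi-1}\|x\|_S^2+\frac1\beta\|y\|_T^2 .
\]
For $k\ge1$, define the state $w^k$ and the residuals $a_k$, $b_k$ by
\[
 w^k:=(z^{k+1},y^{k-1}),\quad
 a_k:=\sqrt{1+1/\phi}\,\|x^{k+1}-z^{k+1}\|_S,\quad
 b_k:=\|y^k-y^{k-1}\|_T/\sqrt\beta .
\]

\begin{lemma}\label{key}
For every $k\ge1$ and every $w=(x,y)\in\dom f\times\dom g$,
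\begin{equation}\label{main}
 2\tau_k\big[L(x^k,y)-L(x,y^k)\big]+\frac{1-\kappa^2}{2}(a_k^2+b_k^2)
 \le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2+2e_k .
\end{equation}
\end{lemma}

\begin{proof}
Write $u=x^{k+1}-z^{k+1}$, $v=y^k-y^{k-1}$, $d=x^{k+1}-x^k$ and
$\theta=\tau_k/\tau_{k-1}$. By \eqref{z},
$x^k-z^k=\phi(x^k-z^{k+1})=\phi(u-d)$. Apply \eqref{prox} to the steps that
produce $y^k$, $x^k$ and $x^{k+1}$, with the test points $y$, $x^{k+1}$ and $x$,
respectively. After multiplying the first inequality by $1/\beta$ and the second
by $\theta$, we get
\begin{align}
 \tau_k\big[L(x^k,y)-L(x^k,y^k)\big]
  &\le\tfrac1\beta\langle v,y-y^k\rangle_T+\tau_k\varepsilon_k,\label{i1}\\
 \tau_k\big[L(x^k,y^k)-L(x^{k+1},y^k)\big]
  &\le Q+\tau_k\delta_k,\label{i2}\\
 \tau_k\big[L(x^{k+1},y^k)-L(x,y^k)\big]
  &\le\langle u,x-x^{k+1}\rangle_S+\tau_k\delta_{k+1},\label{i3}
\end{align}
where
\[
 Q:=\phi\theta\langle u-d,d\rangle_S-\tau_k\langle A^*v,d\rangle .
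\]
The last term of $Q$ appears because $x^k$ was computed with $y^{k-1}$, whereas
the left side of \eqref{i2} contains $y^k$. The three left sides add up to
$\tau_k[L(x^k,y)-L(x,y^k)]$.

Use Lemma \ref{id} with $(p,q,s)=(y^{k-1},y^k,1)$, and with
$(p,q,s)=(z^{k+1},x^{k+1},1-1/\phi)$, for which $p^+=z^{k+2}$. This gives
\begin{equation}\label{outer}
 \tfrac2\beta\langle v,y-y^k\rangle_T+2\langle u,x-x^{k+1}\rangle_S
 =\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2-(a_k^2+b_k^2).
\end{equation}

To bound $Q$, put $t=\sqrt{\phi\theta}\,\|d\|_S$. Since
$\phi\theta\le\phi\psi=1+1/\phi$, we have
$\phi\theta\langle u,d\rangle_S\le a_kt$. The test \eqref{test} for $\tau_k$
reads $\tau_k\|A^*v\|_R\le\eta\sqrt{\phi\theta}\,b_k$, so that
$\tau_k\|A^*v\|\,\|d\|\le\kappa b_kt$. Completing the square in $t$ and using
the Cauchy--Schwarz inequality in $\mathbb R^2$, we obtain
\begin{equation}\label{square}
 Q\le(a_k+\kappa b_k)t-t^2\le\frac{(a_k+\kappa b_k)^2}{4}
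 \le\frac{1+\kappa^2}{4}(a_k^2+b_k^2).
\end{equation}
Now add \eqref{i1}--\eqref{i3}, multiply by two, and insert \eqref{outer} and
\eqref{square}.
\end{proof}

Our first theorem contains \cite[Theorem 3.4]{FLQC}. It puts no upper or lower
bound on the stepsizes.

\begin{theorem}\label{conv}
Suppose that $\sum_ke_k<\infty$, as is the case when the tolerances are summable
and $\{\tau_k\}$ is bounded. Then the sequence $\{(x^k,y^k)\}$ of Algorithm 1
converges to a saddle point of \eqref{P}. In particular, it is bounded and each
of its limit points solves \eqref{P}.
\end{theorem}

\begin{proof}
If $w$ is a saddle point, the bracket in \eqref{main} is nonnegative. Summation
then gives, for $1\le i<j$,
\begin{equation}\label{fejer}
 \|w^j-w\|_H^2+\frac{1-\kappa^2}{2}\sum_{k=i}^{j-1}(a_k^2+b_k^2)
 \le\|w^i-w\|_H^2+2\sum_{k\ge i}e_k .
\end{equation}
Hence $\{w^k\}$ is bounded and $a_k,b_k\to0$. By \eqref{z},
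$z^{k+2}-z^{k+1}=(1-1/\phi)(x^{k+1}-z^{k+1})$ and $x^k-z^{k+1}=(x^k-z^k)/\phi$.
Therefore
\begin{equation}\label{reg}
 w^{k+1}-w^k\to0\qquad\text{and}\qquad(x^k,y^k)-w^k\to0 .
\end{equation}

By Lemma \ref{steps}(ii), there is a subsequence along which $\tau_k$ stays
above a positive constant and $w^k$ tends to some
$w^\infty=(x^\infty,y^\infty)$. Fix any $w=(x,y)\in\dom f\times\dom g$. The
right side of \eqref{main} tends to zero, by \eqref{reg} and the boundedness of
$\{w^k\}$. Divide \eqref{main} by $2\tau_k$ and pass to the limit along the
subsequence. Since $f$ and $g$ are lower semicontinuous,
\[
 L(x^\infty,y)-L(x,y^\infty)\le0 .
\]
In particular, $f(x^\infty)$ and $g(y^\infty)$ are finite. The choices
$x=x^\infty$ and $y=y^\infty$, made in turn, show that $w^\infty$ is a saddle
point.

Finally, take $w=w^\infty$ in \eqref{fejer}. The right side tends to zero as $i$
runs through the subsequence. Thus $w^j\to w^\infty$, and
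$(x^j,y^j)\to w^\infty$ by \eqref{reg}.
\end{proof}

Next comes the rate of \cite[Theorem 3.5]{FLQC}, with the same averages and the
same quantity $c_1$.

\begin{theorem}\label{rate}
Let $(\bar x,\bar y)$ be any saddle point of \eqref{P}. For $N\ge1$, set
\[
 (X^N,Y^N):=\frac1{S^N}\sum_{k=1}^N\tau_k(x^k,y^k),\qquad
 c_1:=\frac{\phi}{\phi-1}\|z^2-\bar x\|_S^2+\frac1\beta\|y^0-\bar y\|_T^2
 +2\sum_{k=1}^Ne_k .
\]
Then $G(X^N,Y^N)\le c_1/(2S^N)$. Suppose in addition that $\{\tau_k\}$ is
bounded, or is bounded away from zero, or obeys the rule in Lemma
\ref{steps}(iii). Then there is $\underline c>0$, independent of $N$, such that
\begin{equation}\label{ON}
 G(X^N,Y^N)\le\frac{c_1}{2\underline cN}.
\end{equation}
The right side is $O(1/N)$ when $\sum_ke_k<\infty$.
\end{theorem}

\begin{proof}
Sum \eqref{main} with $w=(\bar x,\bar y)$ and use the convexity of $G$:
\[
 2S^NG(X^N,Y^N)\le2\sum_{k=1}^N\tau_kG(x^k,y^k)
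 \le\|w^1-w\|_H^2+2\sum_{k=1}^Ne_k=c_1 .
\]
In the first two cases, $S^N\ge\underline cN$ with
$\underline c=\inf_k\tau_k$, which is positive by Lemma \ref{steps}(ii) or by
assumption. In the third case, use Lemma \ref{steps}(iii).
\end{proof}

For $S$, $R$, $T$ equal to identity matrices, zero tolerances and the first
trial $\psi\tau_k$, Algorithm 1 is the method of \cite{CYZ}. The two theorems
above then give its convergence and its $O(1/N)$ rate
\cite[Theorems 3.1 and 3.2]{CYZ}, with no assumption on the size of the steps.

The rates for slowly decaying tolerances \cite[Theorem 3.7]{FLQC} also follow.

\begin{theorem}
Let $\{\tau_k\}$ be bounded, and let $\delta_k,\varepsilon_k=O(k^{-\alpha})$
with $\alpha>0$. Then
\[
 G(X^N,Y^N)=\begin{cases}
 O(1/N),&\alpha>1,\\
 O(\ln N/N),&\alpha=1,\\
 O(N^{-\alpha}),&0<\alpha<1.
 \end{cases}
\]
\end{theorem}

\begin{proof}
Here $c_1=O\big(\sum_{k=1}^Nk^{-\alpha}\big)$, which is $O(1)$, $O(\ln N)$ or
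$O(N^{1-\alpha})$, respectively. Apply \eqref{ON}.
\end{proof}

\section{Examples}\label{sec:ex}

Algorithm 1 does not by itself keep its stepsizes bounded, although the
admissible first trial $\min\{\psi\tau_k,\bar\tau\}$, with $\bar\tau\ge\tau_0$,
does so. The following examples show what can go wrong otherwise. They are not
used in the proofs. In both, $X=Y=\mathbb R$, $A=S=R=T=\beta=1$ and $y^0=0$,
while $\phi$, $\eta$ and $\mu$ are arbitrary admissible values. Thus
$\lambda_1=\lambda_2=1>\eta$.

\subsection{Unbounded iterates with summable tolerances}

Let $f$ and $g$ be the indicator functions of $[0,\infty)$ and $\{0\}$, so that
$(0,0)$ is a saddle point. Take $x^0=z^0=0$, $\tau_0=1$, $\delta_k=k^{-2}$ and
$\varepsilon_k=0$. Since $y^k=0$ for all $k$, every trial is accepted, and we may
take $\tau_k=\psi^k$. Let $x^{k+1}$ be the positive solution of
\[
 x^{k+1}(x^{k+1}-z^{k+1})=\tau_k\delta_{k+1}.
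\]
By induction, $x^{k+1}>z^{k+1}\ge0$. Condition \eqref{prox} for the step
\eqref{x} becomes $0\le(x^{k+1}-z^{k+1})x$ for all $x\ge0$, which holds.
However,
\[
 (x^{k+1})^2\ge\psi^k/(k+1)^2\to\infty .
\]
Hence the condition $\sum_ke_k<\infty$ in Theorem \ref{conv} cannot be replaced
by summability of the tolerances alone.

\subsection{Failure of the $O(1/N)$ rate for unrestricted stepsizes}

Let $f=g=|\cdot|$. Then $(0,0)$ is a saddle point, and $G(x,y)=|x|+|y|$. Take
$x^0=z^0=1$, $\tau_0=1/2$, $\delta_k=0$ and $\varepsilon_k=4^{-k}$. Since
$\psi<2$, we have $e_k\le2^{-k}$, so $c_1$ is bounded in $N$. We construct a run
with $y^k=0$ for all $k$. In such a run,
$x^{k+1}=\max\{z^{k+1}-\tau_k,0\}\in[0,1]$ and $x^1=1/2$.

For a trial step $\tau$, a point $y$ satisfies \eqref{y} exactly when
$p:=x^{k+1}-y/\tau$ obeys $|p|\le1$ and $|y|-py\le\varepsilon_{k+1}$. Both $y=0$
and $y=\min\{\tau,\varepsilon_{k+1}/2\}$ qualify. The first always passes
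\eqref{test}, while the second fails it when $\tau\tau_k>\eta^2\phi$. So at each
iteration we may either accept the first trial, or backtrack until
$\tau_k\tau_{k+1}\le\eta^2\phi<2$, and in both cases finish with $y^{k+1}=0$.

For $j=1,2,\dots$ in turn, proceed as follows. Increase the step by the factor
$\psi$ at each iteration until it is at least $j$. At the next iteration,
backtrack to a step below $2/j$. Keep that step until an index $N_j$ is reached
with $S^{N_j}\le3N_j/j$. Since $G(X^N,Y^N)=X^N\ge\tau_1/(2S^N)$, we get
\[
 N_j\,G(X^{N_j},Y^{N_j})\ge j\tau_1/6\to\infty .
\]
Thus \eqref{ON} fails for every $\underline c>0$, and some condition on the
stepsizes is needed in Theorem \ref{rate}. The same run shows that the lower
bounds on $\tau_k$ and $S^N/N$ stated in \cite[Lemma 3.1]{FLQC} need such a
condition too. The iterates of this run still converge, by Theorem \ref{conv}.

\section{Conclusions}\label{sec:con}

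We have derived the convergence and the ergodic rates of IP-GRPDAL from the
single inequality \eqref{main} and an elementary lemma on the linesearch. The
main saving comes from \eqref{square}, which removes the stepsize ratio from the
analysis. The argument also gives more than the original theorem. The whole
sequence converges, the condition $\lambda_1,\lambda_2>\eta$ is relaxed to
$\lambda_1\lambda_2>\eta^2$, and convergence holds for unbounded stepsizes as
long as the weighted errors $e_k$ are summable.

\end{document}
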